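# A Sharp Bound on Misplaced Posterior Confidence for Mixtures of $g$-priors with Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection with a mixture of $g$-priors and equal model probabilities becomes inconsistent when there are too many regressors. We ask whether a high posterior probability can still be believed. Let $\lambda$ be the prior penalty per regressor, which is $\log(1+g)$ for fixed $g$. We show that the sampling probability that *some* overfitted model receives posterior probability $\varepsilon$ or more is at most $(1+o(1))(1-\varepsilon)/(\varepsilon\lambda)$, and that this value is attained. The bound holds for every design and needs no multiplicity correction. For known variance it is free of the sample size and of the number of models. For unknown variance we give a finite sample version with an explicit remainder, which covers exponentially many regressors. When all subsets of $p=o(n)$ regressors are compared, a similar bound holds uniformly over all mixtures. If the underfitted models are separated from the truth, the largest posterior probability therefore estimates the posterior probability of the true model, even for inconsistent mixtures. The protection fails when the true model has size proportional to $n$, and we find the exact worst case there.

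## 1 Introduction

Let $\mathbf y_n$ be a vector of $n$ responses and $\mathbf X_n=(\mathbf x_1,\dots,\mathbf x_p)$ a matrix of centered regressors, and write $\mathbf y_n=\boldsymbol\mu_n+\mathbf e_n$. A subset $\alpha\subset\{1,\dots,p\}$ of size $p(\alpha)$ defines the model
$$M_\alpha:\quad \boldsymbol\mu_n=\beta_0\mathbf 1+\mathbf X_\alpha\boldsymbol\beta_\alpha,\qquad \mathbf e_n\sim N_n(\mathbf 0,\sigma^2I).$$
The model space $\mathcal A$ is any collection of subsets for which $\mathbf X_\alpha$ has full column rank and $p(\alpha)\le n-2$. We allow $p>n$.

A mixture of the $g$-priors of Zellner (1986) is specified by
$$p(\beta_0,\sigma^2\mid M_\alpha)=\sigma^{-2},\qquad \boldsymbol\beta_\alpha\mid\beta_0,\sigma^2,g\sim N\big(\mathbf 0,g\sigma^2(\mathbf X_\alpha'\mathbf X_\alpha)^{-1}\big),\qquad g\sim\pi_\alpha. \tag{1.1}$$
The distributions $\pi_\alpha$ and the prior probabilities $p(M_\alpha)>0$ may depend on $n$ and $\mathbf X_n$. The posterior probability $p(M_\alpha\mid\mathbf y_n)$ is proportional to $p(M_\alpha)m_\alpha$, where $m_\alpha$ is the marginal density of $\mathbf y_n$. Familiar choices of $\pi_\alpha$ are the prior of Zellner and Siow (1980), the hyper-$g$ and hyper-$g/n$ priors of Liang et al. (2008), and the robust prior of Bayarri et al. (2012).

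These priors are usually judged by consistency, meaning that the posterior probability of the true model $M_{\alpha_c}$ tends to one. Mukhopadhyay (2015) studied all subsets of $p=n^b$ regressors with comparable prior probabilities. That paper proves consistency of a scaled inverse chi-square mixture for $b<2/5$ or $b<1/2$, depending on its degrees of freedom. It also shows that the hyper-$g$ and hyper-$g/n$ priors fail for every $b>0$, and the robust prior for $b\ge1/2$. In one of its simulations, four standard mixtures give the true model a probability below $0.00002$. Related negative results appear in Johnson and Rossell (2012) and Moreno, Girón and Casella (2015). The usual remedy is to adjust the model probabilities for multiplicity (Scott and Berger, 2010; Berger, García-Donato and Pericchi, 2026).

These results do not say where the missing probability goes. If it is spread thinly, the user sees that the data are inconclusive. If it settles on one false model, the user is misled. Let $\mathcal A_1=\{\alpha\in\mathcal A:\alpha\supsetneq\alpha_c\}$ be the overfitted models and $\mathcal A_2=\{\alpha\in\mathcal A:\alpha\not\supset\alpha_c\}$ the underfitted ones. We study
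$$p^+=\max_{\alpha\in\mathcal A_1}p(M_\alpha\mid\mathbf y_n).$$

The available general bounds are sums over models. For a simple null and one equally probable alternative, the alternative reaches posterior probability $\varepsilon$ with null probability at most $(1-\varepsilon)/\varepsilon$ (Royall, 2000). Rossell (2022) bounds the expected posterior probability of a model with $k$ superfluous regressors by roughly $g^{-k/2}$ times its prior odds. With equal prior probabilities, the sum of these bounds is informative only when there are fewer than about $\sqrt g$ irrelevant regressors. Precise false positive rates are known for multiplicity adjusted priors with equicorrelated or independent normal means (Chang and Berger, 2016; Castillo and Roquain, 2020). Overconfidence among misspecified models is studied by Yang and Zhu (2018) and Oelrich et al. (2020). The latter authors suggest that variable selection should be less prone to it.

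We show that no sum over models is needed. With equal prior probabilities and fixed $g$, the worst value of $P(p^+\ge\varepsilon)$ over all designs and model spaces is asymptotically
$$\frac{1-\varepsilon}{\varepsilon\log g}.$$
For known variance there is no restriction on the dimensions. For unknown variance we need the model sizes times $\log p$ to be of smaller order than $n/\log g$, and likewise $\log n$.

The proof rests on the inequality of Anderson (1955), which Šidák (1967) used to obtain simultaneous inference under arbitrary correlation. The guiding analogy is the random energy model (Derrida, 1981; Bovier, 2006), whose weights concentrate on a few random states only below a critical temperature. Bayes factors from (1.1) lie essentially at or above that temperature. Compare the absence of atoms in critical Gaussian multiplicative chaos (Duplantier et al., 2014).

Section 2 gives the form of the posterior odds, and Section 3 contains the main bounds. Section 4 treats arbitrary mixtures, including those named above. Section 5 deals with large true models, and Section 6 concludes. Proofs are in the Appendix (Section 7).

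## 2 Posterior odds for mixtures of $g$-priors

Write $P_\alpha$ for the projection on the span of $\mathbf 1$ and $\mathbf X_\alpha$. Let $\mathrm{RSS}_\alpha=\|(I-P_\alpha)\mathbf y_n\|^2$ and $T=\|\mathbf y_n-\bar y\mathbf 1\|^2$. We abbreviate the subscript $\alpha_c$ to $c$ and put
$$N=n-1,\qquad k_0=p(\alpha_c),\qquad d=N-k_0.$$
The standard formula for the marginal density (Liang et al., 2008) is
$$m_\alpha=c_n\int(1+g)^{(N-p(\alpha))/2}\,(T+g\,\mathrm{RSS}_\alpha)^{-N/2}\,\pi_\alpha(\mathrm dg), \tag{2.1}$$
with $c_n$ free of $\alpha$. For $\alpha\in\mathcal A_1$ define
$$k_\alpha=p(\alpha)-k_0,\qquad r_\alpha=1-\mathrm{RSS}_\alpha/\mathrm{RSS}_c,\qquad F_\alpha=d\,r_\alpha/k_\alpha .$$
Thus $r_\alpha$ is the partial $R^2$ of the superfluous regressors, and $F_\alpha$ is a version of their $F$ statistic. We first assume the following.

**(A.1)** The design is fixed, and $\mathbf y_n$ follows $M_{\alpha_c}$ for some $\alpha_c\in\mathcal A$.

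**Result 2.1.** *For $\alpha\in\mathcal A_1$, the posterior odds of $M_\alpha$ against $M_{\alpha_c}$ equal $B_\alpha(r_\alpha)$, where $B_\alpha$ depends on $\mathbf y_n$ only through $(T,\mathrm{RSS}_c)$. The function $B_\alpha$ is positive and log-convex on $[0,1)$, and*
$$0\le B_\alpha'(r)/B_\alpha(r)\le N/\{2(1-r)\}. \tag{2.2}$$
*Under (A.1), $r_\alpha=\|\Pi_\alpha\mathbf u\|^2$ with $\Pi_\alpha=P_\alpha-P_c$. Here $\mathbf u$ is uniform on the unit sphere of the $d$-dimensional range $W$ of $I-P_c$, and is independent of $(T,\mathrm{RSS}_c)$.*

The number $B_\alpha(0)$ is the value of the odds when the superfluous regressors explain nothing. We use it to measure the penalty in the prior.

**(A.2)** $B_\alpha(0)\le e^{-\lambda k_\alpha/2}$ for all $\alpha\in\mathcal A_1$, for a nonrandom $\lambda>0$.

For equal model probabilities and a common mixture supported on $[g_0,\infty)$, this holds with $\lambda=\log(1+g_0)$. No relation between $\lambda$ and $p$ is required.

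## 3 Misplaced confidence in overfitted models

### 3.1 Bounds with the normality assumption

We begin with known $\sigma^2$, for which the statement is simplest. In this case (A.2) again refers to the posterior odds at $\mathrm{RSS}_\alpha=\mathrm{RSS}_c$.

**Theorem 3.1.** *Let $\sigma^2$ in (1.1) be fixed at its true value, and let (A.1) and (A.2) hold. For every $\varepsilon\in(0,1)$ for which the denominator is positive,*
$$P(p^+\ge\varepsilon)\le\frac{1-\varepsilon}{\varepsilon\,[\lambda-2+\log\{\varepsilon^2(1-\varepsilon)\}]}.$$

For example, take $n=150$, $g=n^2$ and equal model probabilities. The chance that any overfitted model reaches posterior probability $0.9$ is then below $0.021$, however many regressors are tried and however they are correlated.

From now on $\sigma^2$ has the prior in (1.1). The next inequality makes no assumption on the mixtures or the model probabilities.

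**Theorem 3.2.** *Under (A.1), for all $\varepsilon,\eta\in(0,1)$ and $f>0$,*
$$E\,\#\{\alpha\in\mathcal A_1:\ p(M_\alpha\mid\mathbf y_n)\ge\varepsilon,\ F_\alpha\ge f,\ r_\alpha\le\eta\}\le\frac4\varepsilon\Big(\frac1f+\eta+\frac{k_0+2}{N}\Big).$$

A wide search produces many large $F$ statistics. The theorem says that they are rarely accompanied by a large posterior probability. To state the consequence for $p^+$, let $K=\max_{\alpha\in\mathcal A_1}k_\alpha$ and
$$\Delta_n=\frac{k_0+2+4K\log(4p/K)+4\log n}{N}.$$

**Theorem 3.3.** *Let (A.1) and (A.2) hold, and let $\varepsilon\in(0,1)$.*

*(i) If $\lambda>2\log(1/\varepsilon)$, then*
$$P(p^+\ge\varepsilon)\le\frac6\varepsilon\Big(\frac1{\lambda-2\log(1/\varepsilon)}+\Delta_n\Big).$$

*(ii) If $\lambda\to\infty$ and $\lambda\Delta_n\to0$, then $\limsup\lambda\,P(p^+\ge\varepsilon)\le(1-\varepsilon)/\varepsilon$.*

*(iii) Equality holds in (ii) for a sequence of orthogonal designs and model spaces, with $g=n$ and equal model probabilities. The same example shows that Theorem 3.1 is asymptotically exact.*

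**Remark 3.1.** For all subsets, $\Delta_n=O((p+\log n)/n)$. So $p^+\to0$ in probability whenever $p=o(n)$ and $\lambda\to\infty$. For models of bounded size, $\log p=o(n)$ suffices. Nothing is assumed about eigenvalues or signal strength.

**Remark 3.2.** The bound extends to lists of models. Put $\zeta=6(2/\lambda+\Delta_n)$, and suppose that $\zeta\le1$ and $1\le L\le\zeta e^{\lambda/4}$. We show in Section 7.5 that the $L$ most probable overfitted models have expected total probability at most $\zeta\{1+\log(L/\zeta)\}+1/n$. For $g=n$ and $p=n^b$ with $b<1$, every list of $n^{o(1)}$ overfitted models therefore has vanishing posterior probability, even if it is chosen from the data.

**Remark 3.3.** Not every Bayesian procedure has this property. Take $\lfloor\sqrt n\rfloor$ orthonormal regressors, a true null model and equally probable models of size at most one. Use the symmetric nonlocal prior $\beta_j/\sigma=\pm a$ with $a=\frac32\sqrt{2\log p}$. The odds are uniformly $(1+o_p(1))e^{-a^2/2}\cosh(az_j)$ with independent standard normal $z_j$, and the largest tends to infinity. This is the low temperature phase of the random energy model (Bovier, 2006). Hence $P(p^+\ge\varepsilon)$ stays away from zero, although (A.2) holds with $\lambda=a^2\to\infty$. What fails is (2.2).

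### 3.2 Bounds in general settings

For normal regressors, all distributional assumptions on the response can be dropped.

**(A.1\*)** The rows of the uncentered design are i.i.d. normal with an arbitrary nonsingular covariance matrix. For some $\alpha_c\in\mathcal A$, the response is conditionally independent of the other regressors given those in $\alpha_c$, and $\mathrm{RSS}_c>0$ almost surely. The model space, $\pi_\alpha$ and $p(M_\alpha)$ do not depend on the design.

**Theorem 3.4.** *Theorems 3.2 and 3.3(i)–(ii), and Theorems 4.1 and 5.1(i) below, remain true with (A.1\*) in place of (A.1).*

The errors may be heteroscedastic or have no moments. The regression may also be nonlinear, so that every model in $\mathcal A$ is false.

## 4 Consequences for some existing mixtures

Mixtures with appreciable mass on small $g$, such as the hyper-$g$ prior, need not satisfy (A.2) with large $\lambda$. In the setting of Mukhopadhyay (2015), that assumption can be removed.

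**(A.3)** $\mathcal A$ contains all $2^p$ subsets, and $p(M_\alpha)/p(M_{\alpha'})\le C_0$ for all $\alpha,\alpha'$.

**Theorem 4.1.** *Let (A.1) and (A.3) hold, and let $\pi_\alpha=\pi$ be any mixture common to all models. If there are $q=p-k_0\ge2$ irrelevant regressors, then*
$$P(p^+\ge\varepsilon)\le C\Big(\frac1{\log q}+\frac pn\Big),$$
*where $C$ depends only on $\varepsilon$ and $C_0$.*

The order $1/\log q$ is attained; see Section 7.5. To include the underfitted models we need a separation condition.

**(A.4)** $\sigma^2$ is fixed, $\|\boldsymbol\mu_n\|^2=O(n)$, and $D_n/(p\log n)\to\infty$, where $D_n=\min_{\alpha\in\mathcal A_2}\|(I-P_\alpha)\boldsymbol\mu_n\|^2$. The last condition is void if $\mathcal A_2$ is empty.

For $p=O(n^b)$ this is weaker than the separation assumed in Theorem 3.1 of Mukhopadhyay (2015).

**Theorem 4.2.** *Let (A.1), (A.3) and (A.4) hold, with $p=o(n)$ and $p-k_0\to\infty$. Use either the robust prior, or any common mixture with $\pi([n,n^A])\ge n^{-A}$ for some constant $A$ and all large $n$. Then*
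$$\max_{\alpha\ne\alpha_c}p(M_\alpha\mid\mathbf y_n)\xrightarrow{p}0.$$
*Consequently the most probable model $M_{\hat\alpha}$ satisfies*
$$p(M_{\hat\alpha}\mid\mathbf y_n)-p(M_{\alpha_c}\mid\mathbf y_n)\xrightarrow{p}0,\qquad P\big(\hat\alpha\ne\alpha_c,\ p(M_{\hat\alpha}\mid\mathbf y_n)\ge\varepsilon\big)\to0\quad\text{for all }\varepsilon>0 .$$

**Remark 4.1.** The condition on $\pi$ holds for the Zellner–Siow, hyper-$g$, hyper-$g/n$ and scaled inverse chi-square mixtures. The theorem covers every $0<b<1$, including the ranges in which inconsistency has been proved.

**Remark 4.2.** Under these conditions, the posterior is consistent if and only if it concentrates on a single model, which the user can observe. Also, $P(\hat\alpha=\alpha_c)\to1$ as soon as $p(M_{\alpha_c}\mid\mathbf y_n)$ is bounded away from zero in probability.

## 5 The case of a large true model

The term $k_0/N$ in our bounds reflects a real effect. The exponent in (2.2) is $N/2$, while the residual has only $d=N-k_0$ degrees of freedom. The resulting underestimation of $\sigma^2$ by conjugate priors is discussed by Moran, Ročková and George (2019).

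For $0<\theta<1$, let $\zeta_1>\zeta_2>\cdots$ be a Poisson process on $(0,\infty)$ whose mean number of points above $x$ is $x^{-\theta}$. The weights $V_i=\zeta_i/\sum_j\zeta_j$ have the Poisson–Dirichlet law $PD(\theta,0)$.

**Theorem 5.1.** *Let $k_0/n\to\kappa\in(0,1)$, and let $(V_i)$ have the law $PD(1-\kappa,0)$.*

*(i) Let (A.1) and (A.2) hold with $\lambda\to\infty$. Suppose that $K\log(4p/K)=o(n)$ or that $\limsup p/n<1$. Then, for every $\varepsilon\in(0,1)$,*
$$\limsup E\sum_{\alpha\in\mathcal A_1}\big(p(M_\alpha\mid\mathbf y_n)-\varepsilon\big)_+\le E\sum_i(V_i-\varepsilon)_+ .$$
*In particular, $\limsup E\sum_{\alpha\in\mathcal A_1}p(M_\alpha\mid\mathbf y_n)^2\le\kappa$.*

*(ii) Both bounds are attained by a sequence of orthogonal designs, with $g=n$ and equal probabilities on the models of size at most $k_0+1$.*

*(iii) With $g=n$ and equal probabilities on all subsets, there are orthogonal designs and means for which $\liminf P(p^+\ge\varepsilon)>0$ for every $\varepsilon<1$.*

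## 6 Concluding remarks

Multiplicity adjustment helps the posterior to find the true model. It is not needed to keep the posterior from becoming confident of an overfitted one, provided the true model has size $o(n)$ and the search is not too large relative to $n$. Theorem 5.1 shows that the condition on the true model cannot be weakened.

The results concern probabilities of models, not inclusion probabilities of single regressors. Underfitted models require a condition such as (A.4), because weak signals can be confidently omitted. Fixed designs with non-normal errors are not covered.

## 7 Appendix

Throughout, $\varphi(t)=t/(1+t)$. Note that $\varphi(ct)\ge c\varphi(t)$ for $0\le c\le1$.

### 7.1 Auxiliary results

We use Result 2.1 and condition on $(T,\mathrm{RSS}_c)$, so that the functions $B_\alpha$ are fixed. Fix $\eta\in(0,1)$ and put
$$\Gamma=\max\Big\{1,\frac{N\eta}{2(1-\eta)}\Big\},\qquad R=\frac N2+\Gamma,\qquad \delta=\frac{2R}d-1=\frac{k_0+2\Gamma}{d}.$$
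Let $\tilde B_\alpha$ equal $B_\alpha$ on $[0,\eta]$ and follow its tangent at $\eta$ on $[\eta,\infty)$. This function is convex and nondecreasing. On $[0,1)$ it is at most $B_\alpha$ and satisfies (2.2).

We also have $s\tilde B_\alpha'(s)\le\Gamma\tilde B_\alpha(s)$. For $s\le\eta$ this follows from (2.2). For $s>\eta$ it follows from $sB_\alpha'(\eta)\le\Gamma B_\alpha(\eta)+(s-\eta)B_\alpha'(\eta)$ and $\Gamma\ge1$. Hence
$$\tilde B_\alpha(cs)\le c^\Gamma\tilde B_\alpha(s),\qquad c\ge1. \tag{7.1}$$

Let $\mathbf w=\rho\mathbf u$, where $\rho^d$ is uniform on $(0,1)$ and independent of $\mathbf u$. Then $\mathbf w$ is uniform on the unit ball of $W$. Define
$$s_\alpha=\|\Pi_\alpha\mathbf w\|^2,\quad \tau_\alpha=-\log(1-s_\alpha),\quad S_\alpha(\mathbf w)=1+\sum_{\beta\in\mathcal A_1\setminus\{\alpha\}}\tilde B_\beta(s_\beta),\quad O_\alpha=\frac{\tilde B_\alpha(s_\alpha)}{S_\alpha(\mathbf w)} .$$
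Then $\sum_\alpha\varphi(O_\alpha)\le1$. Finally, put
$$\mathcal N(t,f)=\sum_{\alpha\in\mathcal A_1}P(O_\alpha\ge t,\ d\,s_\alpha\ge fk_\alpha).$$

**Lemma 7.1.** *For $0<\tau'<\tau$ and $t>0$,*
$$P\big(O_\alpha\ge te^{-R(\tau-\tau')}\mid\tau_\alpha=\tau'\big)\ge P(O_\alpha\ge t\mid\tau_\alpha=\tau).$$

*Proof.* Put $s=1-e^{-\tau}$ and $s'=1-e^{-\tau'}$. Given $s_\alpha=s$, we can write $\mathbf w=\sqrt s\,\mathbf a+\sqrt{1-s}\,\mathbf w_0$. Here $\mathbf a$ is uniform on the unit sphere of the range of $\Pi_\alpha$, and $\mathbf w_0$ is independent and uniform on the unit ball of its orthogonal complement in $W$.

Fix $\mathbf a$ and $z>0$. Since $S_\alpha$ is even and convex, the set
$$\{(x,\mathbf w_0):\ \|\mathbf w_0\|\le1,\ S_\alpha(x\mathbf a+\sqrt{1-s}\,\mathbf w_0)\le z\}$$
is convex and symmetric about the origin. By the Brunn–Minkowski inequality, the volume of its section at $x$ is an even log-concave function of $x$. It is therefore nonincreasing in $|x|$.

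Let $c^2=(1-s')/(1-s)=e^{\tau-\tau'}$ and $x=\sqrt{s'}/c\le\sqrt s$. Then
$$\sqrt{s'}\,\mathbf a+\sqrt{1-s'}\,\mathbf w_0=c\,(x\mathbf a+\sqrt{1-s}\,\mathbf w_0).$$
By (7.1), $S_\alpha(c\,\cdot)\le c^{2\Gamma}S_\alpha(\cdot)$. Averaging over $\mathbf a$ gives
$$P(S_\alpha\le e^{\Gamma(\tau-\tau')}z\mid\tau_\alpha=\tau')\ge P(S_\alpha\le z\mid\tau_\alpha=\tau).$$
Take $z=\tilde B_\alpha(s)/t$, and use $\tilde B_\alpha(s')\ge e^{-N(\tau-\tau')/2}\tilde B_\alpha(s)$, which follows from (2.2). ∎

**Lemma 7.2.** *(i) For $t,f>0$, we have $\mathcal N(t,f)\le(1/f+\delta)/\varphi(t)$.*

*(ii) If $0<t'<t$ and $f'=f-2\log(t/t')>1$, then*
$$\mathcal N(t,f)\le(t'/t)^{(1-1/f')/(1+\delta)}\,\mathcal N(t',f').$$

*Proof.* Fix $\alpha$. Write $k=k_\alpha$, $s=1-e^{-\tau}$ and $G(\tau)=P(O_\alpha\ge t\mid\tau_\alpha=\tau)$. Since $s_\alpha$ has the $\mathrm{Beta}(k/2,(d-k)/2+1)$ law, the density of $\tau_\alpha$ is $h(\tau)\propto(e^\tau-1)^{k/2-1}e^{-d\tau/2}$. Thus
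$$(\log h)'(\tau)=\frac{k-2}{2s}-\frac d2. \tag{7.2}$$

(i) By Lemma 7.1, $P(\varphi(O_\alpha)\ge\varphi(t)e^{-R(\tau-\tau')}\mid\tau_\alpha=\tau')\ge G(\tau)$ for $\tau>\tau'$. Integrating these tail probabilities gives
$$E[\varphi(O_\alpha)\mid\tau_\alpha=\tau']\ge\varphi(t)R\int_{\tau'}^\infty G(\tau)e^{-R(\tau-\tau')}\,\mathrm d\tau .$$
By Fubini's theorem,
$$E\varphi(O_\alpha)\ge\varphi(t)R\int_0^\infty G(\tau)e^{-R\tau}I(\tau)\,\mathrm d\tau,\qquad I(\tau)=\int_0^\tau h(v)e^{Rv}\,\mathrm dv .$$
Let $J(\tau)=h(\tau)e^{R\tau}\,2s/(k+\delta d\,s)$. Then $J(0+)=0$, and (7.2) gives
$$\frac{J'(\tau)}{h(\tau)e^{R\tau}}=1-\frac2{k+\delta d\,s}+\frac{2k(1-s)}{(k+\delta d\,s)^2}\le1 .$$
So $I\ge J$. Since $2R\ge d$, we get $Re^{-R\tau}I(\tau)\ge h(\tau)/(1/f+\delta)$ whenever $d\,s\ge fk$. Therefore
$$E\varphi(O_\alpha)\ge\frac{\varphi(t)}{1/f+\delta}\,P(O_\alpha\ge t,\ d\,s_\alpha\ge fk).$$
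Sum over $\alpha$ and use $\sum_\alpha\varphi(O_\alpha)\le1$.

(ii) Put $v=R^{-1}\log(t/t')\le(2/d)\log(t/t')$, and suppose that $d\,s(\tau)\ge fk$. Then $\tau\ge s(\tau)>v$. As $s$ is 1-Lipschitz, $d\,s\ge f'k$ throughout $[\tau-v,\tau]$. By (7.2),
$$h(\tau)\le e^{-(d/2)(1-1/f')v}h(\tau-v)=(t'/t)^{(1-1/f')/(1+\delta)}h(\tau-v).$$
Lemma 7.1 gives $G(\tau)\le P(O_\alpha\ge t'\mid\tau_\alpha=\tau-v)$. Multiply these inequalities, integrate over such $\tau$, and sum over $\alpha$. ∎

**Lemma 7.3.** *For $\gamma\in(0,1)$,*
$$E\,\#\{\alpha\in\mathcal A_1:\ p(M_\alpha\mid\mathbf y_n)\ge\varphi(t),\ F_\alpha\ge f,\ r_\alpha\le\eta\}\le\frac{\mathcal N(\gamma^{2\Gamma/d}t,\ \gamma^{2/d}f)}{1-\gamma}.$$

*Proof.* A model counted on the left satisfies
$$\tilde B_\alpha(r_\alpha)=B_\alpha(r_\alpha)\ge t\Big\{1+\sum_{\beta\in\mathcal A_1\setminus\{\alpha\}}B_\beta(r_\beta)\Big\}\ge tS_\alpha(\mathbf w).$$
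The event $\rho^d\ge\gamma$ is independent of $\mathbf u$ and has probability $1-\gamma$. On it, $s_\alpha\ge\gamma^{2/d}r_\alpha$, and (7.1) gives $O_\alpha\ge\gamma^{2\Gamma/d}t$. ∎

**Lemma 7.4.** *If $r\sim\mathrm{Beta}(k/2,(d-k)/2)$, then $P(d\,r\ge v)\le2^{k/2}e^{-v/4}$. Consequently, for an integer $1\le K\le p$, with probability at least $1-1/n$ all $\alpha\in\mathcal A_1$ with $k_\alpha\le K$ satisfy*
$$r_\alpha\le\eta_K:=4\{K\log(4p/K)+\log n\}/d .$$

*Proof.* The product of $r$ and an independent $\chi^2_d$ variable is $\chi^2_k$. Jensen's inequality gives $Ee^{d\,r/4}\le Ee^{\chi_k^2/4}=2^{k/2}$. Apply Markov's inequality, and then a union bound with $2^{K/2}\sum_{k\le K}\binom pk\le(4p/K)^K$. ∎

### 7.2 Proof of Result 2.1

Put $b_g=g\,\mathrm{RSS}_c/(T+g\,\mathrm{RSS}_c)\in[0,1)$. Then $T+g\,\mathrm{RSS}_\alpha=(T+g\,\mathrm{RSS}_c)(1-b_gr_\alpha)$. By (2.1),
$$B_\alpha(r)=\int(1-b_gr)^{-N/2}\,\nu_\alpha(\mathrm dg)$$
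for a finite positive measure $\nu_\alpha$ determined by $(T,\mathrm{RSS}_c)$. Each integrand is log-convex and satisfies (2.2), and both properties pass to mixtures.

Under (A.1), $(I-P_c)\mathbf y_n$ is spherical normal in $W$ and independent of $P_c\mathbf y_n$. Take $\mathbf u$ to be its direction. ∎

### 7.3 Proof of Theorem 3.1

Condition on $P_c\mathbf y_n$. Let $\mathbf z=(I-P_c)\mathbf y_n/\sigma$, and in this proof put $\tau_\alpha=\|\Pi_\alpha\mathbf z\|^2/2$. The odds against $M_{\alpha_c}$ have the form
$$B_\alpha(\tau_\alpha)=\int e^{g\tau_\alpha/(1+g)}\,\nu_\alpha(\mathrm dg),$$
where $\nu_\alpha$ has mass at most $e^{-\lambda k_\alpha/2}$. Put $S_\alpha=1+\sum_{\beta\in\mathcal A_1\setminus\{\alpha\}}B_\beta(\tau_\beta)$, $O_\alpha=B_\alpha(\tau_\alpha)/S_\alpha$ and $t=\varepsilon/(1-\varepsilon)$. If $p(M_\alpha\mid\mathbf y_n)\ge\varepsilon$, then $O_\alpha\ge t$.

Anderson's inequality states that $P(\mathbf Z+x\mathbf a\in\mathcal C)$ is nonincreasing in $x\ge0$ when $\mathbf Z$ is centered normal and $\mathcal C$ is symmetric and convex. The function $S_\alpha$ is even and convex in $\mathbf z$. Hence $S_\alpha$ is stochastically increasing in $\tau_\alpha$. Also, $B_\alpha(\tau-v)\ge e^{-v}B_\alpha(\tau)$. It follows that
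$$P(O_\alpha\ge te^{-v}\mid\tau_\alpha=\tau-v)\ge G(\tau):=P(O_\alpha\ge t\mid\tau_\alpha=\tau),\qquad 0<v<\tau .$$

Write $k=k_\alpha$. The density of $\tau_\alpha$ is $h(\tau)\propto\tau^{k/2-1}e^{-\tau}$. Use $\varphi(O)\ge\int_0^t1\{O\ge x\}(1+x)^{-2}\,\mathrm dx$, substitute $x=te^{-v}$, and apply Fubini's theorem. This gives
$$E\varphi(O_\alpha)\ge t\int_0^\infty G(\tau)h(\tau)\ell(\tau)\,\mathrm d\tau,\qquad \ell(\tau)=\int_0^\tau\Big(1-\frac v\tau\Big)^{k/2-1}\{1-\psi(v)\}\,\mathrm dv,$$
where $\psi(v)=1-(1+te^{-v})^{-2}$. The function $\psi$ is decreasing, and $\int_0^\infty\psi=\log(1+t)+\varepsilon$.

Since $S_\alpha\ge1$, we have $G(\tau)=0$ unless $\tau\ge\lambda k/2+\log t$. Consider such a $\tau$. If $k\ge2$, the first factor in the integrand of $\ell$ is at most one, so
$$\ell(\tau)\ge2\tau/k-\log(1+t)-1\ge\lambda+\log\{\varepsilon(1-\varepsilon)\}-1 .$$
If $k=1$, that factor is increasing and has average $2$ on $(0,\tau)$. Chebyshev's integral inequality gives
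$$\ell(\tau)\ge2\tau-2\log(1+t)-2\ge\lambda+2\log\varepsilon-2 .$$
In both cases,
$$E\varphi(O_\alpha)\ge t\,[\lambda-2+\log\{\varepsilon^2(1-\varepsilon)\}]\,P(O_\alpha\ge t).$$
Sum over $\alpha$ and use $\sum_\alpha\varphi(O_\alpha)\le1$. ∎

### 7.4 Proof of Theorem 3.2

Put $a=(k_0+2)/N$. The count never exceeds $1/\varepsilon$, so we may assume $a+\eta\le1/4$. Then
$$\delta\le\frac{a+\eta}{(1-a)(1-\eta)}\le\frac43(a+\eta)\le\frac13 .$$
Apply Lemma 7.3 with $\gamma=1/2$ and $\varphi(t)=\varepsilon$. Both $\gamma^{2\Gamma/d}$ and $\gamma^{2/d}$ are at least $2^{-\delta}\ge2^{-1/3}$. By Lemma 7.2(i), the expected count is at most
$$\frac{2^{4/3}}\varepsilon\Big(\frac{2^{1/3}}f+\frac43(a+\eta)\Big)\le\frac4\varepsilon\Big(\frac1f+a+\eta\Big).\qquad∎$$

### 7.5 Proof of Theorem 3.3

Put $\lambda_\varepsilon=\lambda-2\log(1/\varepsilon)$. If $p(M_\alpha\mid\mathbf y_n)\ge\varepsilon$, then (2.2) and (A.2) give $\varepsilon\le B_\alpha(r_\alpha)\le e^{-\lambda k_\alpha/2}(1-r_\alpha)^{-N/2}$. Hence
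$$-N\log(1-r_\alpha)\ge k_\alpha\lambda_\varepsilon,\qquad\text{and}\qquad F_\alpha\ge(d/N)(1-\eta)\lambda_\varepsilon\ \text{ if }r_\alpha\le\eta . \tag{7.3}$$
We take $\eta=\eta_K$ from Lemma 7.4.

*Part (i).* We may assume $\Delta_n\le1/6$. Then $\eta+(k_0+2)/N\le6\Delta_n/5\le1/5$, and so $(d/N)(1-\eta)\ge4/5$. Theorem 3.2 and (7.3) give
$$E\,\#\{\alpha\in\mathcal A_1:\ p(M_\alpha\mid\mathbf y_n)\ge\varepsilon,\ r_\alpha\le\eta\}\le\frac5\varepsilon\Big(\frac1{\lambda_\varepsilon}+\Delta_n\Big). \tag{7.4}$$
Adding the exceptional probability $1/n\le\Delta_n$ from Lemma 7.4 proves (i).

For Remark 3.2, put $\varepsilon_0=\zeta/L\ge e^{-\lambda/4}$. The sum of the $L$ largest probabilities is at most $L\varepsilon_0+\int_{\varepsilon_0}^1\#\{\alpha\in\mathcal A_1:p(M_\alpha\mid\mathbf y_n)\ge\varepsilon\}\,\mathrm d\varepsilon$. On this range the bound (7.4) is at most $\zeta/\varepsilon$. Integrating it and adding $1/n$ gives the claim.

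*Part (ii).* Now $\delta=O(\Delta_n)=o(1/\lambda)$ and $1/n=o(1/\lambda)$. By (7.3) we can take $f=(1-o(1))\lambda$. Let $t=\varepsilon/(1-\varepsilon)$, and fix $\gamma\in(0,1)$ and $t'\in(0,t)$. Apply Lemma 7.3, then Lemma 7.2(ii), then Lemma 7.2(i) at $t'$. We obtain
$$\limsup\lambda\,P(p^+\ge\varepsilon)\le\frac1{1-\gamma}\cdot\frac{t'}t\cdot\frac1{\varphi(t')}=\frac{1+t'}{(1-\gamma)t}.$$
Let $\gamma$ and $t'$ tend to zero.

*Part (iii).* We first record an expansion that is also used in Section 7.9. Take orthonormal centered regressors, $\sigma=1$, $g=n$ and equal model probabilities, so that $\lambda=\log(1+n)$. For the $q=o(n)$ irrelevant regressors put
$$z_j=\mathbf x_j'\mathbf e_n,\qquad \xi_j=\exp\{Nz_j^2/(2d)-\lambda/2\}.$$
For a set $U$ of them, the odds of $\alpha_c\cup U$ against $\alpha_c$ are
$$B_U=e^{-\lambda|U|/2}\Big(1-b_n\sum_{j\in U}z_j^2/\mathrm{RSS}_c\Big)^{-N/2},\qquad 0\le1-b_n\le\frac T{n\,\mathrm{RSS}_c}.$$
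Suppose that $d/N$ is bounded away from zero, $\sum_jz_j^2\le2q$, and $|\mathrm{RSS}_c/d-1|\le v\le1/2$. Expanding the logarithm gives
$$\max_U\Big|\log B_U-\sum_{j\in U}\log\xi_j\Big|\le Cq\Big(v+\frac T{n^2}+\frac qn\Big). \tag{7.5}$$

Now let $\alpha_c=\emptyset$ and $p=q=\lfloor\Lambda\sqrt{\pi n/(2\lambda)}\rfloor$ for a fixed $\Lambda>0$. Take $v=\lambda^{1/4}/\sqrt n$. By chi-square tail bounds, (7.5) is $o(1)$ outside an event of probability $o(1/\lambda)$. Integration against the normal density gives, for fixed $x>0$,
$$qP(\xi_1>x)\sim\frac\Lambda{\lambda x},\qquad qE[\xi_1;\xi_1\le1]\to\Lambda,\qquad qE[\xi_1^2;\xi_1\le1]\to0 .$$
Thus $\max_j\xi_j\to0$ and $\sum_j\xi_j\to\Lambda$ in probability. For fixed $x,\gamma>0$, the events
$$\Big\{\xi_j>x,\ \max_{i\ne j}\xi_i\le x,\ \sum_{i\ne j}\xi_i\le\Lambda+\gamma\Big\},\qquad j=1,\dots,q, \tag{7.6}$$
are disjoint. By independence, their total probability is $(1+o(1))\Lambda/(\lambda x)$.

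Let $\mathcal A$ consist of the models of size at most one, and take $x>t(1+\Lambda+\gamma)$. Outside the exceptional event, (7.6) implies $p^+\ge\varepsilon$ for large $n$. Hence
$$\liminf\lambda P(p^+\ge\varepsilon)\ge\frac{\Lambda}{(1+\Lambda)t}.$$
Letting $\Lambda$ grow sufficiently slowly with $n$ proves (iii). For known variance, the left side of (7.5) is at most $q/n$ when $\sum_jz_j^2\le2q$, and the same argument applies.

If instead $\mathcal A$ contains all subsets, then on (7.6) the model $\{j\}$ has posterior probability at least $(1-o(1))\varphi(x)e^{-\Lambda-\gamma}$. This exceeds $\varepsilon$ for small $\Lambda,\gamma$ and large $x$. Since $\lambda\sim2\log q$, the order $1/\log q$ in Theorem 4.1 is attained. ∎

### 7.6 Proof of Theorem 3.4

Condition on $\mathbf y_n$ and the regressors in $\alpha_c$. This fixes $W$, the residual direction $\mathbf u$ and the functions $B_\alpha$. Let $\mathbf G$ be the projection on $W$ of the other regressors. By (A.1\*), the conditional law of $\mathbf G$ is centered normal and invariant under orthogonal maps of $W$.

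Let $Q$ be an independent Haar distributed orthogonal map of $W$. The family $(r_\alpha)$ computed from $(\mathbf G,\mathbf u)$ has the same law as that computed from $(Q'\mathbf G,\mathbf u)$. The latter equals the family computed from $(\mathbf G,Q\mathbf u)$. The vector $Q\mathbf u$ is uniform on the sphere and independent of $\mathbf G$. Given $\mathbf G$, we therefore have the representation in Result 2.1, which is the only consequence of (A.1) used for the listed bounds. ∎

### 7.7 Proof of Theorem 4.1

Put $H=C_0/\varepsilon$. By enlarging $C$, we may assume that $q$ is large in terms of $H$, that $p\le N/2$, and that $\eta:=4q/d\le1/2$. Let $\bar\alpha$ be the full model. By Lemma 7.4, $r_{\bar\alpha}\le\eta$ except with probability at most $e^{-q/2}$. We work on this event, on which every $r_\alpha\le\eta$.

Let $\omega_\alpha\in(0,1]$ be the posterior mean of $(1+g)^{-1/2}$ under $M_\alpha$. Suppose that $\beta$ is obtained from $\alpha$ by adding $j$ regressors. By (2.1) and Jensen's inequality,
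$$\frac{m_\beta}{m_\alpha}\ge\omega_\alpha^{\,j},\qquad \frac{m_\alpha}{m_\beta}\ge\omega_\beta^{-j}\Big(\frac{\mathrm{RSS}_\beta}{\mathrm{RSS}_\alpha}\Big)^{N/2}. \tag{7.7}$$

Let $\alpha\in\mathcal A_1$ have posterior probability at least $\varepsilon$, so that $\sum_\beta m_\beta/m_\alpha\le H$. Write $k=k_\alpha$. Adding one regressor at a time in (7.7) gives $(q-k)\omega_\alpha\le H$. Comparing with $\alpha_c$, and using $(1-r_\alpha)^{N/2}\ge e^{-2d\,r_\alpha}$, gives $\omega_\alpha^{-k}e^{-2kF_\alpha}\le H$. Therefore
$$\omega_\alpha\ge e^{-2F_\alpha}/H,\qquad q-k\le H^2e^{2F_\alpha}. \tag{7.8}$$

*Case I: $k\le q/2$.* By (7.8), $F_\alpha\ge\frac12\log\{q/(2H^2)\}$. Theorem 3.2 bounds the probability that such a model exists by $C(1/\log q+p/n)$.

*Case II: $k>q/2$.* Here $F_\alpha\le4q/k\le8$. By (7.7) and (7.8), $m_{\bar\alpha}/m_\alpha\ge\omega_\alpha^{q-k}$ is bounded below in terms of $H$. Hence $\sum_\beta m_\beta/m_{\bar\alpha}\le H'$ for a constant $H'=H'(H)$.

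For $j\notin\alpha_c$, let $\varrho_j=1-\mathrm{RSS}_{\bar\alpha}/\mathrm{RSS}_{\bar\alpha\setminus\{j\}}$. It has the $\mathrm{Beta}(1/2,(d'-1)/2)$ law with $d'=N-p+1\ge N/2$, and $\varrho_j\le r_{\bar\alpha}\le1/2$ on our event. The second inequality in (7.7) gives $\sum_je^{-2d'\varrho_j}\le H'$. So at least $q/2$ indices satisfy $d'\varrho_j\ge\frac12\log\{q/(2H')\}$. By Markov's inequality and Lemma 7.4, this has probability at most $2\sqrt2\,(2H'/q)^{1/8}$. ∎

### 7.8 Proof of Theorem 4.2

For a common mixture, $p^+\to0$ in probability by Theorem 4.1.

Under the robust prior, $1+g=G_\alpha x$, where $G_\alpha=(n+1)/(p(\alpha)+1)$ and $x$ has density $x^{-3/2}/2$ on $(1,\infty)$. At $r_\alpha=0$, the integrand in (2.1) is
$$(G_\alpha x)^{-p(\alpha)/2}\{\mathrm{RSS}_c+(T-\mathrm{RSS}_c)/(G_\alpha x)\}^{-N/2}.$$
Since $G_\alpha\le G_c$ and $x\ge1$,
$$B_\alpha(0)\le C_0\,G_\alpha^{-p(\alpha)/2}G_c^{k_0/2}\le C_0\,(e/G_\alpha)^{k_\alpha/2}.$$
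Thus (A.2) holds with $\lambda=\log\{(n+1)/(eC_0^2(p+1))\}\to\infty$, and Theorem 3.3(i) gives $p^+\to0$.

It remains to treat $\mathcal A_2$. We have $\|P_{\bar\alpha}\mathbf e_n\|^2=O_p(p)=o_p(D_n)$. So, with probability tending to one, all $\alpha\in\mathcal A_2$ satisfy
$$\mathrm{RSS}_\alpha-\mathrm{RSS}_c\ge(\sqrt{D_n}-\|P_{\bar\alpha}\mathbf e_n\|)^2-\|P_{\bar\alpha}\mathbf e_n\|^2\ge D_n/2 .$$
The robust prior also satisfies $\pi_c([n,n^2])\ge n^{-2}$ for large $n$. In either case, (2.1) gives
$$m_\alpha\le c_n\mathrm{RSS}_\alpha^{-N/2},\qquad m_c\ge c_nn^{-A}(1+n^A)^{-p/2}(\mathrm{RSS}_c+T/n)^{-N/2}.$$
Also $T=O_p(n)$, $\mathrm{RSS}_c/n\to\sigma^2$ in probability, and $D_n=O(n)$. Hence, for some $c>0$, the posterior probability of $\mathcal A_2$ is at most
$$O_p(1)\,2^pn^A(1+n^A)^{p/2}e^{-cD_n}.$$
This tends to zero by (A.4). The two consequences for $\hat\alpha$ follow at once. ∎

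### 7.9 Proof of Theorem 5.1

Put $\theta=1-\kappa$.

*Part (i).* We first find $\eta\to0$ such that, for each fixed $\varepsilon$, with probability tending to one every $\alpha\in\mathcal A_1$ of posterior probability at least $\varepsilon$ has $r_\alpha\le\eta$. If $K\log(4p/K)=o(n)$, use Lemma 7.4. If $\limsup p/n<1$, comparison with the span of all regressors shows that $\max_\alpha r_\alpha$ is bounded away from one with probability tending to one. Then (7.3) forces $k_\alpha=O(n/\lambda)$, and we use Lemma 7.4 with $\lceil n/\sqrt\lambda\rceil$ in place of $K$.

With this $\eta$, we have $\Gamma/d\to0$ and $1/(1+\delta)\to\theta$. Let $\mathcal N_n(t)$ be the expectation of $\mathcal N(t,\sqrt\lambda+2\log t)$ over $(T,\mathrm{RSS}_c)$. It is nonincreasing, at most $1/\varphi(t)$, and satisfies $\int\mathcal N_n\,\mathrm d\varphi\le1$. By Helly's theorem, every subsequence has a further subsequence along which $\mathcal N_n$ converges pointwise to some $\mathcal N_\infty$. Fatou's lemma and Lemma 7.2(ii) show that
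$$\int_0^\infty\mathcal N_\infty\,\mathrm d\varphi\le1,\qquad t^\theta\mathcal N_\infty(t)\text{ is nonincreasing}.$$
By (7.3) and Lemma 7.3, with $\gamma$ arbitrarily small,
$$\limsup E\,\#\{\alpha\in\mathcal A_1:p(M_\alpha\mid\mathbf y_n)\ge\varphi(t)\}\le\mathcal N_\infty(t-).$$
Let $\varphi(t_0)=\varepsilon$. For $t\ge t_0$ the counts are at most $1/\varepsilon$. Integration therefore bounds the upper limit in the theorem, along the subsequence, by $\int_{t_0}^\infty\mathcal N_\infty\,\mathrm d\varphi$.

The mean density of the points $V_i$ is $\pi^{-1}\sin(\pi\theta)\,v^{-\theta-1}(1-v)^{\theta-1}$ on $(0,1)$ (Pitman and Yor, 1997). Thus $E\sum V_i^2=1-\theta$, and
$$\mathcal N_*(t):=E\,\#\{i:V_i\ge\varphi(t)\}=\frac{\sin\pi\theta}{\pi\theta}\,t^{-\theta},\qquad \int_0^\infty\mathcal N_*\,\mathrm d\varphi=1 .$$
The ratio $\mathcal N_\infty/\mathcal N_*$ is nonincreasing. So it is either at most one on $[t_0,\infty)$ or at least one on $(0,t_0]$. In both cases,
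$$\int_{t_0}^\infty\mathcal N_\infty\,\mathrm d\varphi\le\int_{t_0}^\infty\mathcal N_*\,\mathrm d\varphi=E\sum_i(V_i-\varepsilon)_+ .$$
The bound for squares follows from $v^2=2\int_0^1(v-\varepsilon)_+\,\mathrm d\varepsilon$ and the reverse Fatou lemma.

*Parts (ii) and (iii).* Use the setting of (7.5) with $k_0=\lfloor\kappa n\rfloor$. Let every true coefficient equal $n^{a/2}$, where $a=\kappa+\theta/4$. For fixed $\Lambda>0$, take
$$q=\lceil\Lambda/P(\xi_1>1)\rceil=n^{\theta/2+o(1)}.$$
Then $T=O_p(n^{1+a})$, and (7.5) with $v=n^{-1/2}\log n$ is $o_p(1)$. Normal tail estimates give, for fixed $x>0$,
$$qP(\xi_1>x)\to\Lambda x^{-\theta},\qquad qE[\xi_1;\xi_1\le x]\to\frac{\Lambda\theta}{1-\theta}\,x^{1-\theta}.$$
The first limit gives Poisson convergence, and the second controls the sum of the small points. Hence the ranked $\xi_j$ converge in law in $\ell_1$ to $(\Lambda^{1/\theta}\zeta_i)$.

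We next show that $\mathcal A_2$ is negligible. With probability tending to one, $T+n\,\mathrm{RSS}_c\le2n^2$ and $(\mathbf x_i'\mathbf y_n)^2\ge n^a/2$ for all $i\in\alpha_c$. Deleting $j$ true regressors from $\alpha_c\cup U$ then multiplies the marginal density by at most
$$A_j=(1+n)^{j/2}(1+jn^{a-1}/4)^{-N/2}.$$
For $j\le n/\log^2n$, the second factor is at most $\exp\{-c\min(jn^a,n)\}$, so $\binom{k_0}jA_j\le n^{-j}$ for large $n$. For larger $j$,
$$\binom{k_0}jA_j\le2^n(1+n)^{\kappa n/2}\Big(\frac{n^a}{4\log^2n}\Big)^{-N/2}=n^{-(a-\kappa-o(1))n/2}.$$
Thus $\sum_{j\ge1}\binom{k_0}jA_j\to0$. Since $\sum_UB_U=O_p(1)$, the total odds of $\mathcal A_2$ against $\alpha_c$ tend to zero in probability.

For models of size at most $k_0+1$, the ranked posterior probabilities in $\mathcal A_1$ therefore converge in law to $\big(\zeta_i/(\Lambda^{-1/\theta}+\sum_j\zeta_j)\big)_i$. If $\Lambda$ grows sufficiently slowly with $n$, the limit is $(V_i)$. The functionals in (i) are bounded and continuous in $\ell_1$ on sub-probability vectors, which proves (ii).

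For all subsets, take $\Lambda=1$. The largest posterior probability of a model $\alpha_c\cup\{j\}$ converges in law to
$$\frac{\zeta_1}{\prod_i(1+\zeta_i)}\ge\varphi(\zeta_1)\exp\Big(-\sum_{i\ge2}\zeta_i\Big).$$
The Poisson process is independent on disjoint intervals. So, for any $x$ and $\gamma>0$, the event $\{\zeta_1>x,\ \sum_{i\ge2}\zeta_i<\gamma\}$ has positive probability. This proves (iii). ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**.

Bayarri, M. J., Berger, J. O., Forte, A. and García-Donato, G. (2012). Criteria for Bayesian model choice with application to variable selection. *Ann. Statist.* **40**.

Berger, J., García-Donato, G. and Pericchi, L. (2026). Objective model prior probabilities in variable selection. arXiv:2603.19728.

Bovier, A. (2006). *Statistical Mechanics of Disordered Systems*. Cambridge University Press.

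Castillo, I. and Roquain, E. (2020). On spike and slab empirical Bayes multiple testing. *Ann. Statist.* **48**.

Chang, S. and Berger, J. O. (2016). Comparison of Bayesian and frequentist multiplicity correction for testing mutually exclusive hypotheses under data dependence. arXiv:1611.05909.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* **24**.

Duplantier, B., Rhodes, R., Sheffield, S. and Vargas, V. (2014). Critical Gaussian multiplicative chaos: convergence of the derivative martingale. *Ann. Probab.* **42**.

Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. *J. Amer. Statist. Assoc.* **107**.

Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. *J. Amer. Statist. Assoc.* **103**.

Moran, G. E., Ročková, V. and George, E. I. (2019). Variance prior forms for high-dimensional Bayesian variable selection. *Bayesian Anal.* **14**.

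Moreno, E., Girón, J. and Casella, G. (2015). Posterior model consistency in variable selection as the model dimension grows. *Statist. Sci.* **30**.

Mukhopadhyay, M. (2015). A mixture of $g$-priors for variable selection when the number of regressors grows with the sample size. arXiv:1504.03796.

Oelrich, O., Ding, S., Magnusson, M., Vehtari, A. and Villani, M. (2020). When are Bayesian model probabilities overconfident? arXiv:2003.04026.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25**.

Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. *Bayesian Anal.* **17**.

Royall, R. (2000). On the probability of observing misleading statistical evidence. *J. Amer. Statist. Assoc.* **95**.

Scott, J. G. and Berger, J. O. (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Ann. Statist.* **38**.

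Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62**.

Yang, Z. and Zhu, T. (2018). Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. *Proc. Natl. Acad. Sci. USA* **115**.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*. North-Holland.

Zellner, A. and Siow, A. (1980). Posterior odds ratios for selected regression hypotheses. In *Bayesian Statistics*. Valencia University Press.
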